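\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{example}{Example}
\newcommand{\PB}[1]{\textsc{PB-Max}-$#1$-$u_M$}
\newcommand{\one}{\mathbf{1}}

\title{Project Interactions in Participatory Budgeting: PSPACE-Completeness and an Approximation Threshold for the M\"obius Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the complexity of participatory budgeting under the utility function $u_M$ of Durand and Pascual, which infers synergies between sets of projects of any size from knapsack votes. Maximizing the sum, the product or the minimum of the utilities was known to be NP-hard. We prove that the decision versions of all three problems are PSPACE-complete, even with unit costs. We then study the approximation of the sum by deterministic polynomial time algorithms. With $n$ projects, funding only the best single project gives a ratio of $n3^{n-1}$. We show that the base $3$ is optimal: with costs written in binary, no ratio $(3-\varepsilon)^n$ is achievable unless P${}={}$PSPACE. With unit costs, the same assumption excludes the ratio $1.3^n$.

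\medskip\noindent\textbf{Keywords:} Computational social choice, Participatory budgeting, Synergies, Hardness of approximation
\end{abstract}

\section{Introduction}

In participatory budgeting, the members of a community vote on which projects should be paid for out of a common budget. Under \emph{knapsack voting}~\citep{goel}, each ballot is itself an affordable set of projects. Such ballots carry information on synergies, since complements tend to occur together and substitutes tend to exclude each other. \citet{dp} turn this information into a utility function $u_M$. We ask how hard it is to optimize this function, exactly or approximately.

\subsection{Related work}

Most work on participatory budgeting assumes additive utilities; see the survey of \citet{rey}. \citet{jain} study welfare maximization when interactions take place inside the parts of a given partition of the projects. \citet{goyal} let voters declare interactions inside groups of projects, and obtain NP-hardness and fixed-parameter algorithms. In both models the utility of a given bundle is easy to compute.

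\smallskip
\textbf{Interactions inferred from the votes.} The closest work is that of \citet{dp}. Their Proposition~7 shows that maximizing the sum of the utilities is strongly NP-hard with unit costs, for a class of utility functions containing $u_M$. It gives no constant factor of inapproximability. Their Proposition~8 shows that the product and the minimum are NP-hard to approximate within any factor. They evaluate $u_M$ by an exponential time recursion, and do not place these problems in NP. We know of no stronger lower bound for $u_M$.

\subsection{Our approach to the lower bounds}

The function $u_M$ first gives each set a coefficient which measures the correlation of its projects. It then raises this coefficient whenever monotonicity requires it.

\begin{example}
Take four projects of cost $1$, a budget of $4$, and the ballots $\{1,3,4\}$, $\{2,3,4\}$ and $\{1,2,3,4\}$. The correlated sets are $\{1,2\}$, $\{1,2,3\}$, $\{1,2,4\}$ and $\{1,2,3,4\}$, with coefficients $-\frac29$, $-\frac39$, $-\frac39$ and $-\frac49$. Adding project $1$ to $\{2,3,4\}$ would change the utility by $1-\frac{12}9<0$. The last coefficient is therefore raised by $\frac13$.
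\end{example}

Corrections on the subsets of a set can make a correction on the set itself unnecessary. This resembles a game, where a position is losing exactly when no move leads to a losing position. We build ballots for which the corrections follow the game of a quantified Boolean formula, and then amplify the outcome exponentially.

\subsection{Overview of our results}

Let $n$ be the number of projects. All our results concern $u_M$ with no bound on the size of the interacting sets, and all algorithms are deterministic.
\begin{itemize}
\item In Section~\ref{sec:upper}, we show that the best single project is an $n3^{n-1}$-approximation for the sum.
\item In Section~\ref{sec:game}, we encode quantified formulas in polynomially many ballots.
\item In Section~\ref{sec:unit}, we prove that the decision problems for the sum, the product and the minimum are PSPACE-complete with unit costs. We also exclude a polynomial time $1.3^n$-approximation for the sum with unit costs, unless P${}={}$PSPACE.
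\item In Section~\ref{sec:three}, we allow costs written in binary and raise this lower bound to $(3-\varepsilon)^n$, matching the base of the upper bound.
\end{itemize}

\section{Preliminaries}

A \emph{budgeting scenario} consists of a set $A$ of $n$ projects, positive integer costs $c(a)$, a budget $l$, and an explicit list of $v$ ballots $A_1,\dots,A_v\subseteq A$ with $c(A_i)\le l$. Here $c(S)=\sum_{a\in S}c(a)$. A bundle $B\subseteq A$ is \emph{feasible} if $c(B)\le l$. Logarithms are in base~$2$.

\smallskip
\textbf{The utility function.} Let $r(S)$ be the fraction of ballots containing $S$, and let
\[
\kappa(S)=r(S)-\prod_{a\in S}r(\{a\}).
\]
Put $g(S)=c(S)$ if $|S|\le1$ and $g(S)=\kappa(S)c(S)$ otherwise. The M\"obius coefficients are $m(S)=g(S)$ if $|S|\le 1$, and otherwise
\begin{equation}\label{eq:m}
m(S)=\max\Big\{g(S),\ \max_{a\in S}\Big(-\sum_{C:\,a\in C\subsetneq S}m(C)\Big)\Big\}.
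\end{equation}
Then $u_M(S)=\sum_{C\subseteq S}m(C)$, which we abbreviate to $u(S)$.\footnote{Equation (1) of \citet{dp} prints the rate of $S$ inside the product. We use the rates of the single projects, as do their explanation and their proofs.} Equation~\eqref{eq:m} is equivalent to
\begin{equation}\label{eq:u}
u(S)=\max\Big\{g(S)+\sum_{C\subsetneq S}m(C),\ \max_{a\in S}u(S\setminus\{a\})\Big\}.
\end{equation}
So $u$ is monotone and nonnegative, and $u(S)$ depends only on the values of $g$ on the subsets of $S$.

\smallskip
\textbf{Corrections.} Define the \emph{correction} $\delta(S)=m(S)-g(S)\ge0$ and, for $a\in S$, the \emph{deficit} $h_a(S)=-\sum_{a\in C\subseteq S}g(C)$. For every nonempty $S$,
\begin{equation}\label{eq:delta}
\delta(S)=\max\Big\{0,\ \max_{a\in S}\Big(h_a(S)-\sum_{a\in C\subsetneq S}\delta(C)\Big)\Big\}.
\end{equation}

\textbf{Aggregating criteria.} For $\alpha\in\{\sum,\prod,\min\}$, problem \PB{\alpha} asks for a feasible $B$ maximizing the $\alpha$-aggregate of the numbers $u(A_i\cap B)$. Its decision version asks whether a given binary threshold can be reached. We write $W(B)=\sum_i u(A_i\cap B)$. A \emph{$\rho$-approximation} for the sum always returns a feasible $B$ such that $\rho W(B)$ is at least the optimum.

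\smallskip
\textbf{Formulas.} For even $p$, a \emph{$p$-formula} has the form $\forall y_1\exists y_2\cdots\forall y_{p-1}\exists y_p\,\varphi$, where $\varphi$ is a conjunction of at most $p$ clauses, each on three distinct variables. Deciding the truth of such formulas is PSPACE-complete~\citep{sm}. Unused variables let us increase $p$ at will, so we always assume that $p$ is large enough.

\section{Upper bounds}\label{sec:upper}

\begin{lem}\label{lem:bounds}
For nonempty $S$, we have $-c(S)\le m(S)\le2^{|S|-1}c(S)$ and $u(S)\le3^{|S|-1}c(S)$.
\end{lem}
\begin{proof}
Since $|\kappa|\le1$, we have $m(S)\ge g(S)\ge-c(S)$. Each sum in~\eqref{eq:m} has fewer than $2^{|S|-1}$ terms, each at least $-c(S)$, which bounds $m(S)$ from above. Finally,
$u(S)\le\sum_{a\in S}c(a)\sum_{a\in C\subseteq S}2^{|C|-1}=3^{|S|-1}c(S)$.
\end{proof}

\begin{prop}\label{prop:upper}
For $\alpha\in\{\sum,\prod,\min\}$, the decision version of \PB{\alpha} is in PSPACE. Returning the best feasible bundle with at most one project is a polynomial time $n3^{n-1}$-approximation for \PB{\sum}.
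\end{prop}
\begin{proof}
Every $m(S)$ is an integer multiple of $v^{-n}$, so it has polynomial length by Lemma~\ref{lem:bounds}. Recursion~\eqref{eq:m} has depth at most $n$ and can be evaluated depth first in polynomial space. We can then enumerate the bundles.

The number $W(\{a\})=v\,r(\{a\})c(a)$ is easy to compute. For feasible $B$, Lemma~\ref{lem:bounds} gives
$W(B)\le3^{n-1}\sum_ic(A_i\cap B)=3^{n-1}\sum_{a\in B}W(\{a\})$, and each of these singletons is feasible.
\end{proof}

\section{Encoding a game in the ballots}\label{sec:game}

\subsection{Ballots with prescribed correlations}

We view a set function $P(C)=\sum_{D\subseteq C}\hat P(D)$ as a multilinear polynomial in the indicator vector $\one_C$, and put $\|P\|=\sum_D|\hat P(D)|$. The next lemma uses inclusion--exclusion to make $\kappa$ close to a small polynomial of our choice.

\begin{lem}\label{lem:ballots}
Let $A$ consist of a set $Y$ and $N\ge0$ further \emph{exclusive} projects $b_1,\dots,b_N$, with $n\ge2$. Call a set \emph{admissible} if it has at most one exclusive project. Let $Q\ge n^{20}$ be an integer. Suppose that $P$ has degree at most $7$, vanishes on sets of size at most $1$, has coefficients in $Q^{-18}\mathbb Z$, and satisfies $\|P\|\le Q^{-7}/(2(N+1)^2)$.

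In time polynomial in $Q$ we can build $(N+1)Q^{18}$ admissible ballots such that, for every admissible $C$,
\[
\kappa(C)=P(C)+e(C),\qquad 0\le e(C)\le Q^{-18}.
\]
The error $e(C)$ depends only on $|C\cap Y|$ and $|C\setminus Y|$, and is computable in polynomial time. Each ballot omits at most $18$ projects of $Y$, at least $90\%$ of the ballots contain $Y$, and each $Y\cup\{b_j\}$ is a ballot.
\end{lem}
\begin{proof}
For $C\subseteq Y$, let $P_j(C)=(N+1)P(C\cup\{b_j\})$ for $1\le j\le N$, and $P_0(C)=(N+1)P(C)-\sum_{j\ge1}P_j(C)$. With $q=1/Q$, each $P_j$ has degree at most $7$, no constant term, and norm at most $q^7/2$.

We create groups $0,\dots,N$ of $Q^{18}$ voters each. Project $b_j$ is approved by group $j$ alone. Fix a group $j$. For $D\subseteq Y$ put $\mu(D)=q^{|D|}+(-1)^{|D|}\hat P_j(D)$ if $|D|\le18$, and $\mu(D)=0$ otherwise. Let
\[
\pi(D)=\sum_{D\subseteq D'\subseteq Y}(-1)^{|D'\setminus D|}\mu(D').
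\]
This is zero if $|D|>18$. Otherwise the powers of $q$ contribute at least $q^{|D|}(1-\sum_{i\ge1}(nq)^i)\ge0.95q^{|D|}$. The contribution of $P_j$ is zero if $|D|>7$, and always at most $q^7/2$ in absolute value. Hence $\pi\ge0$ and $\pi(\emptyset)\ge0.9$. M\"obius inversion gives $\sum_{D'\supseteq D}\pi(D')=\mu(D)$, and $\mu(\emptyset)=1$. We may therefore let exactly $Q^{18}\pi(D)$ voters of the group approve the part $Y\setminus D$ of $Y$.

By inclusion--exclusion, the rate of $C\subseteq Y$ in this group is
\[
\sum_{D\subseteq C}(-1)^{|D|}\mu(D)=(1-q)^{|C|}+P_j(C)+e_{|C|},\qquad e_s=\sum_{i=0}^{18}\binom si(-q)^i-(1-q)^s.
\]
We have $e_0=e_1=0$, and Taylor's formula gives $0\le e_s\le(nq)^{19}\le Q^{-18}$. Averaging over the groups,
\[
r(C)=(1-q)^{|C|}+P(C)+e_{|C|},\qquad r(C\cup\{b_j\})=\frac{(1-q)^{|C|}+e_{|C|}}{N+1}+P(C\cup\{b_j\}).
\]
In particular the projects of $Y$ have rate $1-q$ and the others have rate $1/(N+1)$. The formula for $\kappa$ follows.
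\end{proof}

\subsection{From formulas to utilities}

Throughout the rest of the paper, $k=p^{11}$.

\begin{lem}\label{lem:game}
Given $p$-formulas $\Phi_1,\dots,\Phi_N$ with $1\le N\le3k$, we can construct in polynomial time a set $A_0$ of $6k+O(p)$ projects, further projects $b_1,\dots,b_N$ called \emph{selectors}, and a polynomial $P$ on $G=A_0\cup\{b_1,\dots,b_N\}$. It has integer coefficients, degree at most $7$ and norm $p^{O(1)}$, vanishes on sets of size at most $1$, and has the following property.

Let the projects of $G$ have cost $1$. Let the ballots come from Lemma~\ref{lem:ballots}, applied to a set $A\supseteq G$, to $Q=p^{O(1)}$, and to a polynomial equal to $Q^{-18}P$ on the subsets of $G$. Let the exclusive projects be the selectors (if $N=1$, there may instead be none). Then we can compute in polynomial time a number $U=3^{6k+o(k)}$ such that, for every admissible $C\subseteq G$:
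\begin{enumerate}
\item[(i)] if $C=A_0\cup\{b_j\}$ with $\Phi_j$ true, then $0.9U\le u(C)\le1.1U$;
\item[(ii)] in all other cases, $u(C)\le0.4U$;
\item[(iii)] if $C$ contains no selector of a true formula, then $u(C)\le2^{6k+o(k)}$.
\end{enumerate}
\end{lem}

\begin{proof}
\textbf{Projects and positions.} Let $A_0=X\cup Z\cup T$, a disjoint union with $|Z|=2$ and $|T|=6k$. The set $X$ consists of \emph{pivots} $a_1,\dots,a_{p+2}$ and, for each $i\le p$ and $\beta\in\{0,1\}$, a set $X_i^\beta$ of five \emph{move projects}. Deleting a project of $X_i^\beta$ stands for the assignment $y_i=\beta$.

A \emph{position of depth $i$}, for $0\le i\le p$, is obtained from some $X\cup\{b_j\}$ by deleting $a_1,\dots,a_i$ and one move project for each of $y_1,\dots,y_i$. If $i=p$, we also require the assignment to satisfy the clauses of $\Phi_j$. The \emph{children} of a position are the positions of the next depth which it contains. A position is \emph{live} if none of its children is live.

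By backward induction, a position of even depth is live if and only if the remaining quantified formula is true, and one of odd depth is live if and only if it is false. So the \emph{root} $X\cup\{b_j\}$ is live if and only if $\Phi_j$ is true. Also, a position which is not live has at least five live children.

\smallskip
\textbf{The polynomial.} Take a variable $x_a$ for each $a\in X\cup\{b_1,\dots,b_N\}$. Write $\alpha_i=x_{a_i}$, $\rho_i^\beta=\sum_{a\in X_i^\beta}(1-x_a)$ and $\rho_i=\rho_i^0+\rho_i^1$, with $\alpha_0=\rho_{p+1}=\rho_{p+2}=0$. To a clause associate the product of the three $\rho_i^\beta$ for which $y_i=\beta$ falsifies one of its literals. Let $V_j$ be the sum of these products over the clauses of $\Phi_j$. With $M=21p$, define
\begin{align*}
f_1&=3+\sum_{i=1}^{p+1}\alpha_i(1-\alpha_{i+1})(3-\alpha_{i-1}),\\
f_2&=\sum_{i=1}^{p+2}(\rho_i+\alpha_i-1)^2+\Big(1-\sum_jx_{b_j}\Big)+\rho_p\sum_jx_{b_j}V_j,\\
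f(x,\tau)&=p^3f_1+M(2f_2+1)-2\sum_i\rho_i\\
&\qquad+M\big(\alpha_1(\tau-4)^2+(1-\alpha_1)(\tau-1)^2\big)+p^5(\tau-1)^2(\tau-4)^2.
\end{align*}
We make these polynomials multilinear in $x$ by the rule $x_a^2=x_a$, and then set
\[
P(C)=k^4f\big(2\cdot\one_{C\setminus(Z\cup T)},\,2|C\cap T|/k\big)\ \text{ if }Z\subseteq C,\qquad P(C)=0\ \text{ otherwise.}
\]
Since $f$ has total degree at most $5$ and degree $4$ in $\tau$, the polynomial $P$ has the announced form.

From now on all sets are admissible. Once all selector variables but one are set to zero, the absolute values of the coefficients of $f_1$, $f_2$ and $\sum_i\rho_i$ sum to $O(p)$. For $S\subseteq X\cup\{b_1,\dots,b_N\}$ and $T'\subseteq T$, write $[S,T']=S\cup Z\cup T'$. Put
\[
f^a(S,\tau)=2f(\one_S,\tau)-f(\one_{S\setminus\{a\}},\tau),
\]
and define $f_1^a(S)$ and $f_2^a(S)$ likewise.

\smallskip
\textbf{Fact 1.} \emph{Let $a\in D\subseteq G$. If $Z\not\subseteq D$ or $|D\cap T|<k/4$, then $h_a(D)<0$. Otherwise, writing $D=[S,T']$ and $\tau=|T'|/k$, we have}
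\[
|h_a(D)+\Gamma f^a(S,\tau)|\le\Gamma,\qquad\text{where }\Gamma=k^4Q^{-18}\sum_{Z\cup\{a\}\subseteq C\subseteq D}|C|.
\]
\emph{Proof of the fact.} With unit costs,
\begin{equation}\label{eq:h}
h_a(D)=-1-\sum_{a\in C\subseteq D}|C|\big(Q^{-18}P(C)+e(C)\big).
\end{equation}
In the first two cases $P(C)\ge0$ for all $C\subseteq D$. Indeed, when the last argument of $f$ is at most $1/2$, its last term is at least $3p^5$, while the other terms are $O(p^4)$.

In the remaining case $\Gamma$ is exponential in $k$, so the term $-1$ is $o(\Gamma)$. The errors $e(C)$ contribute at most $4\Gamma/k^4$ in absolute value, since $C\mapsto C\cup Z$ is at most four-to-one. Let $C$ be uniform among the sets between $Z\cup\{a\}$ and $D$. The rest of~\eqref{eq:h} equals
\[
-\Gamma\ \mathbb E\Big[\frac{|C|}{\mathbb E|C|}\,f\big(2\cdot\one_{C\cap S},\,2|C\cap T|/k\big)\Big].
\]
Both $|C|$ and $|C\cap T|$ have variance $O(k)$, and $\mathbb E|C|\ge k/8$. Hence $|C|/\mathbb E|C|-1$ and $2|C\cap T|/k-\tau$ have expected absolute value $O(k^{-1/2})$. On the relevant domain, $f$ and $\partial f/\partial\tau$ are $O(p^5)$. The expectation above is thus $\mathbb E f(2\cdot\one_{C\cap S},\tau)+O(p^5k^{-1/2})$, and the error is $o(1)$. The coordinates of $2\cdot\one_{C\cap S}$ are independent. They have mean $1$ on $S\setminus\{a\}$, and mean $2$ at $a$ if $a\in S$. By multilinearity, $\mathbb E f(2\cdot\one_{C\cap S},\tau)=f^a(S,\tau)$. This proves the fact.

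\smallskip
Let $\tau_0=4$ and $\tau_i=1$ for $i\ge1$, and put $\psi_i(\tau)=M(\tau-\tau_i)^2+p^5(\tau-1)^2(\tau-4)^2$.

\smallskip
\textbf{Fact 2.} \emph{Let $a\in[S,T']$ and $0\le\tau\le6$. If $S$ is a position of depth $i$ and $a=a_{i+2}$, then $f^a(S,\tau)=\psi_i(\tau)-M-2i$. Otherwise $f^a(S,\tau)\ge1$.}

\emph{Proof of the fact.} Deleting a project increases $f_1$ by at most $4$. If $f_1(\one_S)\ne3$, then $f_1(\one_S)\ge5$, so $f_1^a(S)\ge1$. If $f_1(\one_S)=3$, the pivots of $S$ form a possibly empty segment $a_{i+1},\dots,a_{p+2}$. Deleting its second element increases $f_1$ by $3$, and any other deletion increases it by at most $2$. So $f_1^a(S)\ge1$, and hence $f^a(S,\tau)\ge p^3-O(p^2)\ge1$, unless the pivots form such a segment with $i\le p$ and $a=a_{i+2}$.

In that case $f_1^a(S)=0$, and
\[
f^a(S,\tau)=M(2f_2^a(S)+1)-2\sum_{i'}\rho_{i'}+\psi_i(\tau),\qquad f_2^a(S)=f_2(\one_S)-1+2\rho_{i+2}.
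\]
Here $f_2(\one_S)$ is a nonnegative integer, which is zero exactly when $S$ is a position. For a position, $f_2^a(S)=-1$ and $\sum\rho_{i'}=i$. Otherwise $f_2^a(S)\ge0$ and $f^a(S,\tau)\ge M-20p\ge1$. This proves the fact.

\smallskip
For a position $S$ of depth $i$, write $h(S,T')=h_{a_{i+2}}([S,T'])$. By Facts 1 and 2, no other deficit is positive. If $h(S,T')>0$, then $\tau=|T'|/k$ satisfies $\psi_i(\tau)<M+2i+1\le2M$. The first term of $\psi_i$ gives $|\tau-\tau_i|<\sqrt2$, and the second then gives $|\tau-\tau_i|=O(p^{-2})$. Therefore
\begin{equation}\label{eq:window}
h(S,T')>0\ \Longrightarrow\ \big||T'|-\tau_ik\big|\le k/p.
\end{equation}
Always $h(S,T')\le2^{|T'|+o(k)}$, since $|g(C)|\le|C|$. If $|T'|=\tau_ik$, the two facts give $h(S,T')\ge2^{\tau_ik-o(k)}$.

By~\eqref{eq:delta}, corrections occur only on sets $[S,T']$ where $S$ is a position and $h(S,T')>0$. Write them $\delta(S,T')$, and put $\Delta(S,T')=\sum_{T''\subseteq T'}\delta(S,T'')$. The positions inside $S$ which contain $a_{i+2}$ are $S$ and its children. So~\eqref{eq:delta} becomes
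\begin{equation}\label{eq:game}
\delta(S,T')=\max\Big\{0,\ h(S,T')-\sum_{T''\subsetneq T'}\delta(S,T'')-\sum_{S'\text{ child of }S}\Delta(S',T')\Big\}.
\end{equation}

\textbf{Fact 3.} \emph{If a position $S$ is not live, then $\delta(S,T')=0$ for all $T'$. If $S$ is live and has depth $i$, then for all $T'$,}
\begin{equation}\label{eq:live}
\Delta(S,T')\ge h(S,T')\qquad\text{and}\qquad\Delta(S,T')\ge\binom{|T'|}{\tau_ik}2^{\tau_ik-o(k)}.
\end{equation}
\emph{Proof of the fact.} We use backward induction on the depth. If $S$ is live, the last sum of~\eqref{eq:game} vanishes, which gives the first inequality. Sum this inequality over the subsets of $T'$ of size $\tau_ik$. By~\eqref{eq:window}, each nonzero correction is counted at most $\sum_{s\le k/p}\binom{6k}s=2^{o(k)}$ times. This gives the second inequality.

Now let $S$ be not live, and suppose $h(S,T')>0$. It suffices to show that the last sum of~\eqref{eq:game} is at least $h(S,T')$.

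$\bullet$ Case where $i\ge1$. With $s=|[S,T']|$, the factor of Fact 1 is $\Gamma=k^4Q^{-18}2^{s-4}(s+3)$. A child $S'$ has two projects fewer, so its factor is at least $\Gamma/5$. Since $\psi_{i+1}=\psi_i$, Facts 1 and 2 give
\[
0<h(S,T')\le\Gamma\big(M+2i+1-\psi_i(\tau)\big)\le5h(S',T').
\]
Five live children therefore contribute at least $h(S,T')$.

$\bullet$ Case where $i=0$. By~\eqref{eq:window}, $|T'|=4k+o(k)$, so $h(S,T')\le16^k2^{o(k)}$. One live child contributes at least $\binom{|T'|}k2^{k-o(k)}=(512/27)^k2^{-o(k)}$, which is larger. This proves the fact.

\smallskip
\textbf{The number $U$.} The deficit $h(X\cup\{b_j\},T')$ does not depend on $j$. Indeed, only the term $\rho_px_{b_j}V_j$ could distinguish the formulas. It is a sum of products $x_{b_j}\prod_{a\in D}(1-x_a)$, where $D$ is a set of at least three move projects. At $x=2\cdot\one_C$, the product over $D$ equals $(-1)^{|C\cap D|}$. The root contains $D$, and $|C|(-1)^{|C\cap D|}$ sums to zero over the choices of $C\cap D$. So these terms contribute nothing to~\eqref{eq:h}.

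This deficit thus depends only on $t=|T'|$. Call it $h^*_t$. It can be computed in polynomial time from~\eqref{eq:h}, one monomial at a time. Define
\[
\delta^*_t=\max\Big\{0,\ h^*_t-\sum_{s<t}\binom ts\delta^*_s\Big\},\qquad U=\sum_{t=0}^{6k}\binom{6k}t\delta^*_t.
\]
By~\eqref{eq:game} and Fact 3, a live root $S$ has $\delta(S,T')=\delta^*_{|T'|}$. The counting argument for~\eqref{eq:live} applies directly to $\delta^*$, and gives $U\ge\binom{6k}{4k}2^{4k-o(k)}=3^{6k-o(k)}$. Conversely, $\delta_t^*\le2^{t+o(k)}$ gives $U\le3^{6k+o(k)}$.

Finally, consider $u(C)=\sum_{D\subseteq C}(g(D)+\delta(D))$. The terms $g(D)$ contribute at most $2^{6k+o(k)}$ in absolute value. The set $C$ contains $2^{O(p)}$ positions. By~\eqref{eq:window}, those of positive depth contribute at most $\binom{6k}k2^{k+o(k)}\le34^k2^{o(k)}$. A root contributes only if $C\supseteq X\cup Z\cup\{b_j\}$ with $\Phi_j$ true. It then contributes $U$ if $T\subseteq C$. If $C$ misses a project of $T$, it contributes at most
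\[
\sum_t\binom{6k}t\Big(1-\frac t{6k}\Big)\delta_t^*=\Big(\frac13+o(1)\Big)U,
\]
again by~\eqref{eq:window}. Statements (i)--(iii) follow.
\end{proof}

\section{Complexity with unit costs}\label{sec:unit}

In this section we apply Lemma~\ref{lem:ballots} to $A=G$ and $Q^{-18}P$, where $Q$ is a sufficiently large fixed power of $p$. The number of voters is then polynomial in $p$.

\begin{prop}\label{prop:pspace}
For $\alpha\in\{\sum,\prod,\min\}$, the decision version of \PB{\alpha} is PSPACE-complete, even with unit costs.
\end{prop}
\begin{proof}
Membership is in Proposition~\ref{prop:upper}. Given a $p$-formula $\Phi$, apply Lemma~\ref{lem:game} with $N=1$ and no exclusive project, and set $l=|G|$. By monotonicity, it is optimal to fund everything. If $\Phi$ is false, every voter has utility at most $2^{6k+o(k)}$. If $\Phi$ is true, at least $90\%$ of the voters have utility $3^{6k+o(k)}$. The others have nonempty ballots, and so have utility at least $1$.

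$\bullet$ Case where $\alpha=\sum$. The threshold $2^{7k}$ is reached if and only if $\Phi$ is true.

$\bullet$ Case where $\alpha=\prod$. The same holds for the threshold $2^{7kv}$, since $3^{0.9\cdot6}>2^7$.

$\bullet$ Case where $\alpha=\min$. Choose a voter whose ballot is $G$. Add a set $D$ of $8k$ projects of cost $1$, approved by all the other voters, and raise the budget by $8k$. Every $C\subseteq D$ with $|C|\ge2$ has $\kappa(C)\ge(1-1/v)-(1-1/v)^2\ge1/(2v)$. Hence $u(D)\ge\sum_{C\subseteq D}g(C)\ge2^{7k}$. The value $u(G)$ is unchanged. The minimum therefore reaches $2^{7k}$ if and only if $u(G)$ does, that is, if and only if $\Phi$ is true.
\end{proof}

An approximation algorithm returns a bundle without its value, and may fund many selectors at once. We will only learn from it that one formula in a long list is false. The next lemma shows that this is enough. Its proof combines prefix pruning, in the style of \citet{ow}, with two known theorems.
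\begin{itemize}
\item \citet{ogihara}: suppose that a polynomial time algorithm, given words $x_1,\dots,x_d$ with $d$ at least a fixed polynomial in $\max_i|x_i|$, outputs a vector of $\{0,1\}^d$ other than their vector of memberships in $L$. Then $L\in{}$P/poly.
\item \citet{kl}: if PSPACE${}\subseteq{}$P/poly, then PSPACE${}=\Sigma_2^{\mathrm P}$.
\end{itemize}

\begin{lem}\label{lem:discard}
Suppose that for all large even $p$ a polynomial time algorithm, given $3p^{11}$ $p$-formulas of which at most one is true, returns a false one. Then P${}={}$PSPACE.
\end{lem}
\begin{proof}
By completeness and padding, each $L\in{}$PSPACE has a polynomial $N_L$ with the following property. Given at least $N_L(s)$ words of length at most $s$, at most one of them in $L$, we can discard a word outside $L$ in polynomial time.

First take the language of pairs $(\varphi,x)$ such that $x$ is a prefix of the lexicographically first satisfying assignment of $\varphi$. Start from the empty prefix. Repeatedly extend every surviving prefix by $0$ and by $1$, and discard prefixes until fewer than $N_L(s)$ remain, where $s$ bounds the length of the pairs. The correct prefix is never discarded, so testing the final survivors decides satisfiability. Thus P${}={}$NP.

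Next fix $L'\in{}$PSPACE, and take the language of tuples $(x_1,\dots,x_d,b)$ such that $b$ is the vector of memberships of the $x_i$ in $L'$. If $d\ge\max_i|x_i|+d_0$ for a large constant $d_0$, the $2^d$ tuples have length $O(d^2)$ and are numerous enough for one to be discarded. Only polynomially many of them need to be listed. Hence $L'\in{}$P/poly. It follows that PSPACE${}=\Sigma_2^{\mathrm P}={}$P.
\end{proof}

\begin{prop}\label{prop:unit}
Unless P${}={}$PSPACE, \PB{\sum} has no deterministic polynomial time $1.3^n$-approximation, even with unit costs.
\end{prop}
\begin{proof}
Take $N=3k$ $p$-formulas, at most one of them true. Apply Lemma~\ref{lem:game} and set $l=|A_0|+1$. All ballots are feasible, and $n=9k+o(k)$.

Suppose that $\Phi_j$ is true. Then the optimum is at least $u(A_0\cup\{b_j\})=3^{6k+o(k)}$. A bundle $B$ without $b_j$ has $W(B)\le2^{6k+o(k)}$. A feasible bundle $B$ containing all the selectors meets each ballot in at most $l-N+1=3k+o(k)$ projects, so $W(B)\le3^{3k+o(k)}\le2^{6k}$ by Lemma~\ref{lem:bounds}. Since $(3/2)^6>1.3^9$, a $1.3^n$-approximation funds $b_j$ and omits some selector.

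We return the formula of an omitted selector, or any formula if none is omitted. This formula is false, whether or not the list has a true one. Lemma~\ref{lem:discard} concludes the proof.
\end{proof}

\section{The approximation threshold with binary costs}\label{sec:three}

To reach the base $3$, a wrong bundle must have almost no value on the exponential scale. We add many cheap projects, which start a cascade of corrections only when a true formula is funded. The cascade is described by the next lemma.

Let $\phi(x)=x\log x-(x-1)\log(x-1)-(x-1)$ for $x\ge1$. This function is strictly concave, with $\phi(1)=0$ and $\phi(4)>0>\phi(5)$. Let $\lambda\in(4,5)$ be its other zero.

\begin{lem}\label{lem:cascade}
Let $\nu_0>0$, and for $t\ge1$ let
\[
\nu_t=\max\Big\{-\gamma_t,\ -\sum_{s<t}\binom ts\nu_s\Big\},\qquad\text{where }0.99\le\gamma_t\le1.01.
\]
If $\nu_0$ is large enough, then for every $i\ge0$ there is an index $j=(1+o(1))\lambda^i\log\nu_0$ with $\nu_j\ge2^j/(10j)-2$. The term $o(1)$ tends to zero as $\nu_0\to\infty$, uniformly in $i$ and in the $\gamma_t$.
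\end{lem}
\begin{proof}
Put $\gamma_0=1$, $d_t=\nu_t+\gamma_t$ and $H_t=\sum_{s\le t}\binom ts\gamma_s$. Then $0.99\cdot2^t\le H_t\le1.01\cdot2^t$, and $d_t=\max\{0,H_t-\sum_{s<t}\binom tsd_s\}$ for $t\ge1$. Call $j\ge1$ a \emph{peak} if $d_j\ge2^j/(10j)$.

Suppose that $t$ is the first index after $b$ with $d_t>0$, and that $t\ge3b$. We claim that $t$ or $t+1$ is a peak. Indeed, $\sum_{s\le b}\binom tsd_s<H_t$, and $\binom{t+1}s\le\frac32\binom ts$ for $s\le b$. Hence
\[
(t+1)d_t+d_{t+1}\ge H_{t+1}-\tfrac32H_t\ge0.46\cdot2^t.
\]
If neither index were a peak, the left side would be at most $0.3\cdot2^t$. This proves the claim. Taking $b=0$ gives a peak $j_0=\log\nu_0+O(1)$.

Now let $j\ge j_0$ be a peak. Stirling's formula gives
\[
\log\Big(\binom ts2^{s-t}\Big)=s\,\phi(t/s)+O(\log t)\qquad(1\le s<t).
\]
For $j+\sqrt j\le t\le\lambda j-\sqrt j$, concavity gives $j\phi(t/j)=\Omega(\sqrt j)$. So $\binom tjd_j>H_t$, and $d_t=0$.

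Let $b=\lceil j+\sqrt j\rceil$ and $t'=\lceil\lambda b+\sqrt j\rceil$. We have $d_s=O(2^b)$ for all $s\le b$, including $s=0$. Concavity gives $b\phi(t'/b)\le-\Omega(\sqrt j)$. Therefore $\sum_{s\le b}\binom{t'}sd_s<H_{t'}$, and some $t\in(b,t']$ has $d_t>0$. The first such $t$ equals $\lambda j+O(\sqrt j)$, so it is at least $3b$, and the claim applies.

We obtain peaks with $j_{i+1}=\lambda j_i(1+O(j_i^{-1/2}))$ and $j_i\ge4^ij_0$. Multiplying the error factors gives $j_i=\lambda^ij_0(1+O(j_0^{-1/2}))$.
\end{proof}

\begin{prop}\label{prop:three}
Let $0<\varepsilon\le2$. Unless P${}={}$PSPACE, \PB{\sum} with positive integer costs written in binary has no deterministic polynomial time $(3-\varepsilon)^n$-approximation.
\end{prop}

\begin{proof}
Given a quantified formula, construct $p$-formulas $\Phi_1$ and $\Phi_2$ equivalent to it and to its negation. Take $G$ and $P$ from Lemma~\ref{lem:game} with $N=2$, and fix a project $z\in A_0$.

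\smallskip
\textbf{The scenario.} Let $Q$ be a power of two between $p^{c_0}$ and $2p^{c_0}$, for a large constant $c_0$. Compute a rational $\tilde\lambda$ within $1/k$ of $\lambda$. Let $i$ be the least integer with $\tilde\lambda^i\log Q\ge k^2$, and put $K=\lceil\frac32\tilde\lambda^i\log Q\rceil$. Since $i=O(\log k)$,
\begin{equation}\label{eq:K}
k^2\le K\le8k^2\qquad\text{and}\qquad\lambda^i\log Q=\big(\tfrac23+o(1)\big)K.
\end{equation}
Let $A=G\cup\{w,w'\}\cup F$ with $|F|=K$, so that $n=K+o(K)$.

For $C\subseteq A$, write $S=C\cap G$ and $t=|C\cap F|$. Let $\omega,\omega',\zeta$ indicate whether $C$ contains $w,w',z$. Define
\begin{align*}
E(C)&=\omega t(3-2t)-\omega't-\omega\omega'-2|S|(t+\omega+\omega'),\\
P'(C)&=Q^{-18}P(S)+Q^{-8}(1-\zeta\omega\omega')E(C)-Q^{-17}\zeta\omega\omega'.
\end{align*}
The polynomial $P'$ has degree at most $7$, vanishes on sets of size at most $1$, and equals $Q^{-18}P$ inside $G$. The norms of $E$ and $P$ are bounded by polynomials in $p$ which do not depend on $c_0$. So for large $c_0$, Lemma~\ref{lem:ballots} applies to $P'$ with exclusive projects $b_1,b_2$, and gives, for admissible $C$,
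\begin{equation}\label{eq:kappa}
\big|\kappa(C)-Q^{-8}(1-\zeta\omega\omega')E(C)+Q^{-17}\zeta\omega\omega'\big|\le0.01\,Q^{-17}.
\end{equation}

Let $U$ be given by Lemma~\ref{lem:game}. The projects of $G$ cost $1$, project $w$ costs $\theta=\lceil U/2\rceil$, and project $w'$ costs $\theta'=2Q^8\theta=2^{O(k)}$. For now the projects of $F$ cost $0$. We make their costs positive and fix the budget at the end.

Call a set $\{w,a\}$ with $a\in F$ a \emph{seed}. All seeds have $E=1$ and the same value $\sigma$ of $g$, with $0.99\le\sigma Q^8/\theta\le1.01$. Let $C$ be any other admissible set of size at least $2$ which lies neither inside $G$ nor inside $F$. Inspection gives $E(C)\le-1$, so by~\eqref{eq:kappa},
\begin{equation}\label{eq:neg}
\kappa(C)\le-0.99\,Q^{-17}.
\end{equation}
For the analysis, let $b^*$ be the selector of the true formula, $S^*=A_0\cup\{b^*\}$ and $R=S^*\cup\{w,w'\}$.

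\smallskip
\textbf{Fact 4.} \emph{If $C$ is admissible and $R\not\subseteq C$, then $u(C)$ equals}
\[
\bar u(C)=\max\{u(S),\ \omega(\theta+\sigma\one_{t\ge1}),\ \omega'\theta'\}.
\]
\emph{Proof of the fact.} Let $I$ indicate that $S^*\subseteq C$. By Lemma~\ref{lem:game}(i) and (ii), on admissible sets,
\[
\bar u=(1-\omega)(1-\omega')u(S)+\omega(1-\omega')\big(\theta+I(u(S^*)-\theta)+\sigma(1-I)\one_{t\ge1}\big)+\omega'\theta'.
\]
We read the M\"obius coefficients $\bar m$ of $\bar u$ from this expression. They agree with $m$ inside $G$ and on singletons. We check that $\bar m\ge g$ on the other admissible sets not containing $R$.

$\bullet$ Case where $C=\{w,w'\}$. Here $\bar m(C)=-\theta$, and $g(C)\le-0.99Q^{-8}\theta'\le-\theta$.

$\bullet$ Case where $t=0$, $S\ne\emptyset$, and $C$ meets $\{w,w'\}$. Here $\bar m(C)$ is $\pm m(S)$, plus the positive term $u(S^*)-\theta$ if $C=S^*\cup\{w\}$. Lemma~\ref{lem:bounds} gives $\bar m(C)\ge-2^{6k+o(k)}$. By~\eqref{eq:neg}, $g(C)\le-0.99Q^{-17}\theta=-3^{6k+o(k)}$, which is smaller.

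$\bullet$ Case where $t\ge1$. Here
\begin{equation}\label{eq:coef}
\bar m(C)=(-1)^{t+1}\sigma\cdot
\begin{cases}
1&\text{if }C\setminus F=\{w\},\\
-1&\text{if }C\setminus F\text{ is }\{w,w'\}\text{ or }S^*\cup\{w\},\\
0&\text{otherwise.}
\end{cases}
\end{equation}
On seeds and on subsets of $F$ we have $\bar m=g$. If $C\setminus F=\{w\}$ with $t\ge2$, or if $C\setminus F=S^*\cup\{w\}$, then $E(C)\le-2$, so $g(C)\le-1.9Q^{-8}\theta\le-\sigma$. If $C\setminus F=\{w,w'\}$, then $g(C)\le-0.99Q^{-8}\theta'\le-\sigma$. In the remaining cases $g(C)\le0=\bar m(C)$ by~\eqref{eq:neg}.

The function $\bar u$ is monotone. If $|C|\ge2$ and $C$ is neither a seed nor a subset of $G$, then the value $\bar u(C)$ is already attained on a proper subset of $C$, namely $S$, $\{w\}$, $\{w'\}$ or a seed. So $\bar u(C)=\bar u(C\setminus\{a\})$ for some $a\in C$. Together with $\bar m\ge g$, and equality on seeds, this shows that $\bar u$ satisfies~\eqref{eq:u}. Induction on $|C|$ proves the fact.

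\smallskip
\textbf{Fact 5.} \emph{We have $u(R\cup F)\ge3^{K-o(K)}$.}

\emph{Proof of the fact.} By symmetry, $m(R\cup F')$ for $F'\subseteq F$ depends only on $|F'|$. Call it $\mu_{|F'|}$. For $a\in R$, Fact 4 gives
\[
u\big((R\setminus\{a\})\cup F'\big)=u(R\setminus\{a\})\le u(R),
\]
since both sides of the equality are $u(S^*)$ if $a=w'$, and $\theta'$ otherwise. So for $F'\ne\emptyset$, the inner maximum in~\eqref{eq:u}, and hence in~\eqref{eq:m}, is attained at a project $a\in F'$.

Let $|F'|=t+1$. By~\eqref{eq:coef}, the subsets of $R\cup F'$ which contain $a$ but not all of $R$ have total coefficient $-\sigma\sum_s\binom ts(-1)^s$. This is $-\sigma$ if $t=0$, and $0$ otherwise. Put $\gamma=c(R)Q^{-17}\ge1$. By~\eqref{eq:kappa}, $g(R\cup F')=-\gamma\gamma_t$ with $0.99\le\gamma_t\le1.01$. Thus~\eqref{eq:m} reads
\[
\mu_1=\sigma,\qquad\mu_{t+1}=\max\Big\{-\gamma\gamma_t,\ -\sum_{s<t}\binom ts\mu_{s+1}\Big\}\quad(1\le t<K).
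\]
Apply Lemma~\ref{lem:cascade} to $\nu_t=\mu_{t+1}/\gamma$, continued with $\gamma_t=1$ for $t\ge K$. We have $\nu_0=\sigma/\gamma=\Theta(Q)$. By~\eqref{eq:K}, there is an index $j=(\frac23+o(1))K$ with $\mu_j\ge2^{j-o(K)}$. Every subset of $R\cup F$ has coefficient at least $-c(R)=-2^{o(K)}$. Therefore
\[
u(R\cup F)\ge\binom Kj\mu_j-2^nc(R)\ge3^{K-o(K)},
\]
which proves the fact.

\smallskip
\textbf{Positive costs and the budget.} Let $H=n2^{n^2}$, and raise the cost of each project of $F$ to $1/H$. Each value of $g$ changes by at most $n/H$. By induction in~\eqref{eq:m}, $m(C)$ changes by at most $n2^{n(|C|-1)}/H$ for nonempty $C$. So each value of $u$ changes by at most $1$. Now multiply all costs by $H$, which multiplies $u$ by $H$. The costs become positive integers of polynomial length. Set $l=c(A)-H$. Every ballot omits a selector, and so is feasible.

The bundle $R\cup F$ is a ballot, so the optimum is at least $H3^{n-o(n)}$ by Fact 5. By Fact 4, a bundle $B$ not containing $R$ has $W(B)\le vH(\theta'+1)=H2^{o(n)}$. For large $p$, a $(3-\varepsilon)^n$-approximation must therefore return a superset of $R$. Since $c(F)=K<H$, a feasible superset of $R$ omits the selector of the false formula. The returned bundle thus contains exactly one selector, and this selector tells us whether the given formula is true.
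\end{proof}

\section{Conclusion and future works}

The corrections which make $u_M$ monotone can carry out any polynomial space computation. As a result, the three classical aggregation problems are PSPACE-complete with unit costs. For the sum with binary costs, Propositions~\ref{prop:upper} and~\ref{prop:three} show that $3$ is the exact threshold for the base of a deterministic polynomial time approximation ratio, unless P${}={}$PSPACE.

Two restrictions in these statements are needed. First, if the M\"obius coefficients are set to zero beyond a constant set size, utilities are computable in polynomial time and the decision problems lie in NP. Second, the lower bounds do not apply to guarantees in expectation: funding a uniformly random ballot gives expected welfare at least $\frac1v\sum_iu(A_i)$, which is at least a $1/v$ fraction of the optimum.

With unit costs, the threshold lies between $1.3$ and $3$, and we leave its value open. It would also be useful to find a monotone utility function which detects synergies of every size from the ballots and can be evaluated in polynomial time.

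\end{document}
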